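\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A two-sided additive uncertainty principle]{Additive cubes, a two-sided uncertainty principle and signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a nonzero signal $f:\Z_N^d\to\C$ lives on $E$ and its Fourier transform lives on $\Sigma$, how much additive structure must the two sets have between them? Aldahleh, Iosevich, Iosevich, Jaimangal, Mayeli and Pack showed that $N^{3d}\le |E|^3\Lambda(\Sigma)$, where $\Lambda$ is the additive energy. We prove a family of inequalities that use the structure of both sets at once, measured by the number $\Lambda_k$ of additive cubes of any dimension $k$. Three members of the family are
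$$N^{3d}\le \Lambda(E)\Lambda(\Sigma),\qquad N^{4d}\le |E|\Lambda(E)\Lambda_3(\Sigma),\qquad N^{7d}\le |E|^7|\Sigma|^2\Lambda_4(\Sigma).$$
The gain over the earlier additive uncertainty principles can be a power of $N^d$. The second inequality implies the open case $k=3$ of the Gowers $U^k$ uncertainty conjecture.

These bounds come from an additive correction to Hirschman's entropy inequality, whose coefficient is optimal for $k=2$ and optimal up to a factor $O(k)$ in general. We also show that the conjectured $U^k$ exponent is too large by a factor exponential in $k$, and we improve the energy conditions for unique recovery and for recovery by $L^1$ minimization.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A signal is a function $f:\Z_N^d\to\C$, where $N\ge2$ and $d\ge1$. With $\chi(t)=e^{2\pi it/N}$, its Fourier transform and inverse Fourier transform are
$$\widehat f(m)=N^{-\frac d2}\sum_{x\in\Z_N^d}\chi(-x\cdot m)f(x),\qquad \check f(x)=N^{-\frac d2}\sum_{m\in\Z_N^d}\chi(x\cdot m)f(m).$$
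Inner products and $L^p$ norms refer to counting measure, so both transforms are unitary. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Suppose that $f\ne0$ is supported in $E$ and $\widehat f$ is supported in $\Sigma$. The classical uncertainty principle \cite{MS73,DS89} says that $N^d\le|E||\Sigma|$. Donoho and Stark \cite{DS89} applied it to the difference of two signals with the same observed frequencies. They concluded that a signal supported in $E$ survives the loss of the frequencies in a set $S$ whenever $|E||S|<N^d/2$. In the same way, a better uncertainty principle gives a better recovery condition.

One source of improvements is the additive energy $\Lambda(A)$, the number of solutions of $x_1+x_2=x_3+x_4$ in $A$. The main theorem of Aldahleh, Iosevich, Iosevich, Jaimangal, Mayeli and Pack \cite[Theorem 1.8]{AII25} states that for $0\le\alpha\le1$,
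\begin{align}
N^d&\le\big(|E|\,\Lambda^{\frac13}(\Sigma)\big)^{1-\alpha}\big(|\Sigma|\,\Lambda^{\frac13}(E)\big)^{\alpha},\label{eq:old1}\\
N^d&\le\Big(|E|\max_{U\subset\Sigma}\frac{\Lambda(U)}{|U|^2}\Big)^{1-\alpha}\Big(|\Sigma|\max_{F\subset E}\frac{\Lambda(F)}{|F|^2}\Big)^{\alpha}.\label{eq:old2}
\end{align}
Here and below, maxima run over nonempty subsets. In $\Z_2^d$, Kirshner and Samorodnitsky \cite[Corollary 1.5]{KS18} had obtained \eqref{eq:old2} with a logarithmic loss. The constant in \eqref{eq:old2} is discussed in Remark \ref{rmk:weighted}. Each right-hand side is a geometric mean of its values at $\alpha=0$ and $\alpha=1$, so in effect only one of the two sets contributes its structure.

There have been two later developments. Bortnovskyi et al.\ \cite[Theorem 1.4]{BDI25} showed that $\Lambda(\Sigma)$ in \eqref{eq:old1} may be lowered by an explicit correction term, which is less than $2|\Sigma|^2$. They also conjectured \cite[Conjecture 5.2]{BDI25} that the Gowers norms satisfy
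\begin{equation}\label{eq:conj}
1\le|E|\cdot\|1_\Sigma\|_{U^k}^{2^k/(k+1)}\qquad(k\ge2),
\end{equation}
the case $k=2$ being \eqref{eq:old1} with $\alpha=0$. Vranesko \cite{V26} disproved \eqref{eq:conj} for $k\ge6$ and left $k=3,4,5$ open. She asked for the largest exponent $e_k$ that can replace $2^k/(k+1)$, noted that $e_k\le 2^k/(k+1)$, and gave examples suggesting that $e_k$ has order $2^k/(k\log k)$.

Our aim is an uncertainty principle in which the savings from $E$ and from $\Sigma$ multiply, and in which Gowers norms of every order may be used.

\subsection{Two-sided additive uncertainty principle}

\begin{definition}[Cube counts]
A \textbf{$k$-cube} is a tuple $(x,h_1,\dots,h_k)\in(\Z_N^d)^{k+1}$. Its vertices are the points $x+\omega_1h_1+\dots+\omega_kh_k$ with $\omega\in\{0,1\}^k$. Let $\Lambda_k(A)$ be the number of $k$-cubes with all vertices in $A$. For nonempty $A$, put
$$\lambda_k(A)=\frac{\Lambda_k(A)}{|A|^{k+1}},\qquad \kappa_k=2^{k-1}-1,\qquad \gamma(A)=\inf_{k\ge2}\lambda_k(A)^{1/\kappa_k}.$$
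\end{definition}

Thus $\Lambda_1(A)=|A|^2$, $\Lambda_2=\Lambda$, and $\Lambda_k(A)=N^{d(k+1)}\|1_A\|_{U^k}^{2^k}$. We have $\lambda_k(A)\le1$, with equality for cosets, and $\gamma(A)\le\lambda_2(A)$. We use two standard facts about Gowers norms \cite[Chapter 11]{TV06}: the quantity $\Lambda_k^{1/2^k}$ is subadditive under unions, and $\|1_A\|_{U^k}\ge|A|/N^d$.

\begin{theorem}[Two-sided Additive Uncertainty Principle]\label{thm:main}
Suppose that $f:\Z_N^d\to\C$ is nonzero, $\supp f\subset E$ and $\supp\widehat f\subset\Sigma$.
\begin{itemize}
\item[i)] Let $j,k\ge2$, $0\le\alpha\le\frac1{j+1}$, $0\le\beta\le\frac1{k+1}$ and $\kappa_j\alpha+\kappa_k\beta\le1$. Then
\begin{equation}\label{eq:main}
N^d\le|E|\,|\Sigma|\,\lambda_j(E)^\alpha\lambda_k(\Sigma)^\beta.
\end{equation}
\item[ii)] Let $\alpha,\beta>0$ and $\alpha+\beta=1$. Then
\begin{equation}\label{eq:hered}
N^d\le\frac{C}{(\alpha\beta)^7}\cdot\max_{F\subset E}|F|\gamma(F)^\alpha\cdot\max_{U\subset\Sigma}|U|\gamma(U)^\beta.
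\end{equation}
\end{itemize}
\end{theorem}

The choices $(j,k,\alpha,\beta)=(2,2,\frac13,\frac13)$, $(2,3,\frac14,\frac14)$ and $(2,4,0,\frac17)$ in part i) give
\begin{align}
N^{3d}&\le\Lambda(E)\,\Lambda(\Sigma),\label{eq:22}\\
N^{4d}&\le|E|\,\Lambda(E)\,\Lambda_3(\Sigma),\label{eq:23}\\
N^{7d}&\le|E|^7\,|\Sigma|^2\,\Lambda_4(\Sigma).\notag
\end{align}

\begin{remark}\label{rmk:compare}
Inequality \eqref{eq:old1} is the case $j=k=2$, $\alpha+\beta=\frac13$ of \eqref{eq:main}. Part i) extends it to the whole square $[0,\frac13]^2$. Inequality \eqref{eq:23} is a second strengthening of \eqref{eq:old1}, because
\begin{equation}\label{eq:LW}
\Lambda_3^{\frac14}(A)\le\Lambda^{\frac13}(A).
\end{equation}
To see this, describe a $3$-cube by $(x,x+h_1,h_2,h_3)$. Any three of these four entries describe one of its faces, so \eqref{eq:LW} is an instance of the Loomis--Whitney inequality.

As for part ii), we have $|F|\gamma(F)^\alpha\le|E|^{1-\alpha}(\Lambda(F)/|F|^2)^\alpha$, and similarly for $U$. Hence the product of the maxima in \eqref{eq:hered} never exceeds the right-hand side of \eqref{eq:old2}. The price is a constant that blows up at the endpoints.
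\end{remark}

We deduce part i) from an entropy inequality. Write $H$ for Shannon entropy, with natural logarithms. For a probability distribution $\mu$ on $\Z_N^d$, let $H_k(\mu)$ be the largest entropy of a random $k$-cube each of whose vertices has law $\mu$. Such random cubes exist (take all $h_i=0$), and their laws form a compact set. A cube is determined by $k+1$ of its vertices, so
$$\Delta_k(\mu):=(k+1)H(\mu)-H_k(\mu)\ge0.$$

\begin{theorem}\label{thm:entropy}
Let $f:\Z_N^d\to\C$ with $\|f\|_2=1$, and put $\mu=|f|^2$ and $\nu=|\widehat f|^2$. Then for every $k\ge2$,
\begin{equation}\label{eq:entropy}
H(\mu)+H(\nu)\ge\log N^d+\frac{\max\{\Delta_k(\mu),\Delta_k(\nu)\}}{\kappa_k}.
\end{equation}
\end{theorem}

Without its last term, \eqref{eq:entropy} is the finite form of Hirschman's inequality \cite{H57,MU88}.

\begin{remark}\label{rmk:weighted}
For $w\ge0$, write $\Lambda(w)=\sum_{m_1+m_2=m_3+m_4}w(m_1)w(m_2)w(m_3)w(m_4)$. Jensen's inequality gives $H_2(\nu)-2H(\nu)\le\log\Lambda(\sqrt\nu)$. So the case $k=2$ of \eqref{eq:entropy} sharpens
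\begin{equation}\label{eq:weighted}
N^d\le|E|\cdot\max\{\Lambda(w):w\ge 0,\ \supp w\subset\Sigma,\ \|w\|_2=1\},
\end{equation}
which for $N=2$ is \cite[Lemma 1.3]{KS18}. The proof of \eqref{eq:old2} in \cite{AII25} uses a restriction estimate, quoted there as Theorem 1.10. Its dual form says that the maximum in \eqref{eq:weighted} is at most $\max_{U\subset\Sigma}\Lambda(U)/|U|^2$. This is not quite correct. For $\Sigma=\{-1,0,1\}\subset\Z_5$ the latter maximum is $19/9$, while $w=(\sqrt2,\sqrt3,\sqrt2)/\sqrt7$ has $\Lambda(w)=15/7$. That argument therefore establishes \eqref{eq:weighted}. We do not know whether \eqref{eq:old2} holds with constant $1$, and we never use it. In the comparisons below we take it as stated.
\end{remark}

\begin{remark}
Several of our tools are borrowed. Shkredov proved that sets of large Fourier coefficients have large energies \cite{Sh08}. He also bounded cube counts from below through the sets $A\cap(A-h)$, obtaining $\lambda_k\ge\lambda_2^{2^k-k-1}$ \cite[Section 7]{Sh14}. Passing from counting to entropy by typical sequences is a standard device (see \cite{R09}), and dyadic decompositions are used for a related purpose in \cite{KS18}. The special case \eqref{eq:22} can also be obtained by the familiar Cauchy--Schwarz argument that bounds a bilinear exponential sum by two energies (see, for example, \cite{Le19}).

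The new ingredient is Lemma \ref{lem:key}. It exploits large Fourier coefficients on both sides of the transform, which lowers $2^k-k-1$ to $2^{k-1}-1$. This saving is what makes \eqref{eq:23} and \eqref{eq:three} below possible.
\end{remark}

\begin{corollary}\label{cor:unique}
Let $f$ be supported in $E$, and suppose that $\widehat f$ is known outside a nonempty set $S$.
\begin{itemize}
\item[i)] If $|E||S|\lambda_k(S)^{1/\max\{k+1,\kappa_k\}}<N^d/2$ for some $k\ge2$, then no other signal with at most $|E|$ nonzero entries fits the data.
\item[ii)] If $\Lambda(E)\Lambda(S)<N^{3d}/16$, then no other signal whose support has energy at most $\Lambda(E)$ fits the data, whatever the size of that support.
\end{itemize}
\end{corollary}

Indeed, if $g$ is such a competitor, then $f-g$ is supported in $T=E\cup\supp g$ and its Fourier transform is supported in $S$. In the first case $|T|\le2|E|$, which contradicts \eqref{eq:main} with $\alpha=0$. In the second case $\Lambda(T)\le16\Lambda(E)$, which contradicts \eqref{eq:22}.

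\subsection{Possible and impossible exponents}

Two examples show the size of the gain. For an odd prime power $q$, let $\Pi_q=\{(t,t^2):t\in\mathbb F_q\}$. If a $2$-cube in $\Pi_q$ has steps with first coordinates $s_1$ and $s_2$, then $2s_1s_2=0$. So a cube in $\Pi_q$ has at most one nonzero step, and
\begin{equation}\label{eq:parabola}
\Lambda_k(\Pi_q)\le kq^2.
\end{equation}

For the first example, let $p$ be a large prime, let $V\subset\Z_p^{15}$ be a subspace of dimension $7$, and take $E=\Sigma=V\cup(\Pi_{p^6}\times\Z_p^3)$. Then $|E|$ has order $p^9$ and $\Lambda(E)$ has order $p^{21}$. The right-hand sides of \eqref{eq:old1}, \eqref{eq:old2} and the refinement in \cite{BDI25} are all at least $(1-o(1))p^{16}$. Since $N^d=p^{15}$, none of them rules out a signal. But $\Lambda^{1/3}(E)\Lambda^{1/3}(\Sigma)=O(p^{14})$, so \eqref{eq:22} does.

The second example uses no information about $E$. Fix $k\ge4$. Let $\Sigma$ have density $\delta$ and about as many cubes as a random set, say $\Lambda_k(\Sigma)\le2\delta^{2^k}N^{d(k+1)}$. A first moment calculation produces such sets with $\delta$ a small negative power of $N^d$. Every set of density $\delta$ has energy at least $\delta^4N^{3d}$. Hence \eqref{eq:old1} and its refinement force $|E|$ to have order at best $\delta^{-4/3}$, while \eqref{eq:old2} and \eqref{eq:weighted} give at best $\delta^{-2}$. Taking $\alpha=0$ and $\beta=1/\kappa_k$ in \eqref{eq:main} gives
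\begin{equation}\label{eq:three}
|E|\ge\tfrac12\,\delta^{-3+(k-1)/\kappa_k}.
\end{equation}
The power of $1/\delta$ is $18/7$ for $k=4$, and it tends to $3$ as $k$ grows.

In the other direction, we have the following limitations.

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{itemize}
\item[i)] Inequality \eqref{eq:main} fails in general if $\alpha>\frac1{j+1}$ or $\beta>\frac1{k+1}$. In particular, for $j=k=2$ the admissible nonnegative exponents are exactly those in $[0,\frac13]^2$.
\item[ii)] If $0<\alpha,\beta\le1$ and $\alpha+\beta>1$, then \eqref{eq:hered} fails in general, whatever the constant.
\item[iii)] In \eqref{eq:entropy}, $\kappa_2=1$ cannot be lowered. For large $k$, $\kappa_k$ cannot be lowered to $c2^k/k$.
\item[iv)] For every large $k$ there is a nonzero signal whose exact supports $E$ and $\Sigma$ satisfy
$$|E|\le2^{3k+1},\qquad\|1_\Sigma\|_{U^k}^{2^k}\le\exp(-c2^{k/2}).$$
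This signal violates \eqref{eq:main} whenever $\alpha\ge0$ and $\beta>Ck2^{-k/2}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:gowers}
Conjecture \eqref{eq:conj} is true for $k=3$, so $e_3=2$. Equality holds there if and only if $|E||\Sigma|=N^d$, and then $\Sigma$ is a coset. For $k\ge4$,
$$3-\frac{k-1}{\kappa_k}\le e_k\le Ck2^{k/2}.$$
\end{corollary}

The first assertion follows from \eqref{eq:23} and $\Lambda(E)\le|E|^3$. The equality case is treated in Remark \ref{rmk:equality}. For $k\ge4$, put $\delta=|\Sigma|/N^d$ and $u=\|1_\Sigma\|_{U^k}\ge\delta$. Since $\kappa_k\ge k+1$, \eqref{eq:main} gives
$$1\le|E|\,\delta^{1-(k+1)/\kappa_k}u^{2^k/\kappa_k}\le|E|\,u^{3-(k-1)/\kappa_k}.$$
The upper bound follows from Theorem \ref{thm:sharp} iv). Thus $e_k$ is exponentially smaller than the order suggested in \cite{V26}. We do not settle \eqref{eq:conj} for $k=4$ or $k=5$.

\section{Signal recovery by $L^1$ minimization}

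Logan's method \cite{L65,DS89} selects a signal of least $L^1$ norm among those whose Fourier transform agrees with $\widehat f$ outside $S$. Every candidate has the form $f-h$ with $\widehat h$ supported in $S$. If $f$ is supported in $E$, then
\begin{equation}\label{eq:logan}
\|f-h\|_1\ge\|f\|_1+\|h\|_1-2\|h\|_{L^1(E)}.
\end{equation}
So the method succeeds if every nonzero $h$ of this kind has less than half of its $L^1$ mass on $E$. In \cite[Theorem 2.1]{AII25} this is verified when $(|E|\Lambda^{1/3}(S)/N^d)^{3/4}<\frac12$. By \eqref{eq:LW}, the next result contains that one.

\begin{theorem}\label{thm:L1}
Let $f:\Z_N^d\to\C$ be supported in $E$, let $S\subset\Z_N^d$, and assume that
$$\left(\frac{|E|\,\Lambda_3^{\frac14}(S)}{N^d}\right)^{\frac34}<\frac12.$$
Then $f$ is the unique signal of least $L^1$ norm whose Fourier transform agrees with $\widehat f$ outside $S$.
\end{theorem}

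If $S$ has density $\delta$ and $\Lambda_3(S)\le2\delta^8N^{4d}$, the permitted size of $E$ rises from order $\delta^{-4/3}$ to order $\delta^{-2}$.

\section{Proof of Theorem \ref{thm:entropy}}

For nonempty $F,U\subset\Z_N^d$, define
$$\rho(F,U)=\max\left\{\frac{|\langle\widehat a,b\rangle|}{\sqrt{|F||U|}}:\ |a|\le1_F,\ |b|\le1_U\right\}.$$
This is positive, and it is at most $1$ by Plancherel's identity. Since $\chi(-x\cdot m)$ is symmetric in $x$ and $m$, we have $\rho(F,U)=\rho(U,F)$.

\begin{lemma}\label{lem:key}
For all nonempty $F,U\subset\Z_N^d$ and all $k\ge2$,
$$\rho(F,U)^{14}\le2^{20}\,\frac{|F||U|}{N^d}\,\lambda_k(F)^{1/\kappa_k}.$$
\end{lemma}

We first deduce the theorem from the lemma. Put
$$D=H(\mu)+H(\nu)-\log N^d.$$
Let $g=f^{\otimes n}$ on $\Z_N^{dn}$, so that $\widehat g=(\widehat f)^{\otimes n}$. We let $n\to\infty$ with $f$ and $k$ fixed. Let $F_n$ consist of the sequences in $(\supp\mu)^n$ whose empirical distribution is within $n^{-1/3}$ of $\mu$ at every point. Define $U_n$ from $\nu$ in the same way.

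By Chebyshev's inequality, $\|g1_{F_n}-g\|_2\to0$ and $\|\widehat g1_{U_n}-\widehat g\|_2\to0$. Therefore
$$\langle\widehat{g1_{F_n}},\widehat g1_{U_n}\rangle\to1.$$
Uniformly on $F_n$ we have $|g|^2=e^{-nH(\mu)+o(n)}$, and hence $|F_n|=e^{nH(\mu)+o(n)}$. The corresponding statements hold for $\widehat g$, $U_n$ and $\nu$. Dividing $g1_{F_n}$ and $\widehat g1_{U_n}$ by their supremum norms, we find that $\rho(F_n,U_n)\ge e^{-o(n)}$. Lemma \ref{lem:key}, applied in $\Z_N^{dn}$, now gives
\begin{equation}\label{eq:lower}
\lambda_k(F_n)\ge e^{-n\kappa_kD-o(n)}.
\end{equation}

For an upper bound, let $Z$ be a uniformly random $k$-cube in $F_n$. Its coordinates $Z_1,\dots,Z_n$ are random $k$-cubes in $\Z_N^d$. Let $\pi_n$ be the average of their laws. Since entropy is subadditive and concave,
$$\log\Lambda_k(F_n)=H(Z)\le\sum_{i=1}^nH(Z_i)\le nH(\pi_n).$$
The law of a vertex under $\pi_n$ is the expected empirical distribution of the corresponding vertex of $Z$, so it is within $n^{-1/3}$ of $\mu$. Every limit point of $(\pi_n)$ thus has all vertex laws equal to $\mu$. It follows that $\limsup H(\pi_n)\le H_k(\mu)$, and
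$$\lambda_k(F_n)\le e^{-n\Delta_k(\mu)+o(n)}.$$
Comparison with \eqref{eq:lower} yields $\Delta_k(\mu)\le\kappa_kD$. Exchanging $F_n$ and $U_n$ yields $\Delta_k(\nu)\le\kappa_kD$. This is \eqref{eq:entropy}.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write
$$\rho=\rho(F,U),\qquad I=\rho\sqrt{|F||U|},\qquad K=\frac{|F||U|}{N^d},\qquad\tau=\frac{(\rho/4)^6}{K}.$$

\emph{Step 1: pointwise lower bounds.} Choose $F'\subset F$, $U'\subset U$, $|a|\le1_{F'}$ and $|b|\le1_{U'}$ so as to maximize
$$|\langle\widehat a,b\rangle|-\frac I4\left(\frac{|F'|}{|F|}+\frac{|U'|}{|U|}\right).$$
The maximum is at least $I/2$. Hence $\sqrt{|F'||U|}\ge I/2$, that is,
\begin{equation}\label{eq:size}
|F'|\ge\rho^2|F|/4.
\end{equation}
Suppose we delete a point $x$ from $F'$ and set $a(x)=0$. This lowers $|\langle\widehat a,b\rangle|=|\langle a,\check b\rangle|$ by at most $|\check b(x)|$, and it lowers the subtracted term by $I/(4|F|)$. The same reasoning applies to $U'$. By maximality,
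\begin{equation}\label{eq:pointwise}
|\check b|\ge\frac I{4|F|}\ \text{ on }F',\qquad|\widehat a|\ge\frac I{4|U|}\ \text{ on }U'.
\end{equation}

\emph{Step 2: subsets of $F'$ overlap their translates.} Let $A\subset F'$ and $A_h=A\cap(A-h)$. We claim that for every integer $t\ge1$,
\begin{equation}\label{eq:overlap}
\sum_{h\in\Z_N^d}\left(\frac{|A_h|}{|F|}\right)^{2t}\ge\tau^t|F|\left(\frac{|A|}{|F|}\right)^{4t}.
\end{equation}
Let $u=\check b/|\check b|$ on $A$ and $u=0$ elsewhere. Put $w=|\widehat u|^2$ and $W=\sum_{m\in U'}w(m)$. The first bound in \eqref{eq:pointwise} and the Cauchy--Schwarz inequality give
$$\frac{I|A|}{4|F|}\le\langle u,\check b\rangle=\langle\widehat u,b\rangle\le\sqrt{W|U|},$$
so that
\begin{equation}\label{eq:W}
W\ge\Big(\frac\rho4\Big)^2\frac{|A|^2}{|F|}.
\end{equation}
Next let $v=w\,\widehat a/|\widehat a|$ on $U'$ and $v=0$ elsewhere. The second bound in \eqref{eq:pointwise} and H\"older's inequality give
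$$\frac{IW}{4|U|}\le\langle\widehat a,v\rangle=\langle a,\check v\rangle\le|F|^{1-\frac1{2t}}\|\check v\|_{2t}.$$
By orthogonality,
$$\|\check v\|_{2t}^{2t}=N^{d(1-t)}\sum_{m_1+\dots+m_t=m_1'+\dots+m_t'}\ \prod_{i=1}^tv(m_i)\overline{v(m_i')}.$$
The same formula holds for $w$, and $|v|\le w$, so $\|\check v\|_{2t}\le\|\check w\|_{2t}$. Moreover,
$$|\check w(h)|=N^{-\frac d2}\Big|\sum_xu(x+h)\overline{u(x)}\Big|\le N^{-\frac d2}|A_h|.$$
Combining these estimates with \eqref{eq:W}, we get
$$\Big(\frac1{|F|}\sum_h|A_h|^{2t}\Big)^{\frac1{2t}}\ge\frac{N^{\frac d2}IW}{4|F||U|}=\frac{\rho W}{4\sqrt K}\ge\sqrt\tau\,\frac{|A|^2}{|F|},$$
which is \eqref{eq:overlap}.

\emph{Step 3: counting cubes.} We show by induction on $k\ge1$ that
\begin{equation}\label{eq:induct}
\Lambda_k(A)\ge\tau^{\kappa_k}|F|^{k+1}\left(\frac{|A|}{|F|}\right)^{2^k}\quad\text{for all }A\subset F'.
\end{equation}
For $k=1$ both sides equal $|A|^2$. Assume \eqref{eq:induct} for some $k$. Apply it to the sets $A_h\subset F'$, and then use \eqref{eq:overlap} with $t=2^{k-1}$:
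\begin{align*}
\Lambda_{k+1}(A)=\sum_h\Lambda_k(A_h)&\ge\tau^{\kappa_k}|F|^{k+1}\sum_h\left(\frac{|A_h|}{|F|}\right)^{2^k}\\
&\ge\tau^{\kappa_k+2^{k-1}}|F|^{k+2}\left(\frac{|A|}{|F|}\right)^{2^{k+1}}.
\end{align*}
Since $\kappa_k+2^{k-1}=\kappa_{k+1}$, the induction is complete.

Finally, take $A=F'$ and use \eqref{eq:size}. For $k\ge2$ we have $2^k\le4\kappa_k$, so
$$\lambda_k(F)^{1/\kappa_k}\ge\tau\Big(\frac{\rho^2}4\Big)^4=\frac{\rho^{14}}{2^{20}K},$$
as required.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Normalize $f$ so that $\|f\|_2=1$, and keep the notation $\mu$, $\nu$ and $D$.

We begin with part i). Entropy is at most the logarithm of the size of the support, so $H(\mu)\le\log|E|$ and $H_j(\mu)\le\log\Lambda_j(E)$. As $0\le\alpha\le\frac1{j+1}$, Theorem \ref{thm:entropy} gives
\begin{align*}
\log\big(|E|\lambda_j(E)^\alpha\big)&=(1-(j+1)\alpha)\log|E|+\alpha\log\Lambda_j(E)\\
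&\ge H(\mu)-\alpha\Delta_j(\mu)\ \ge\ H(\mu)-\kappa_j\alpha D.
\end{align*}
Adding the corresponding bound for $\Sigma$, we obtain
\begin{equation}\label{eq:slack}
\log\big(|E||\Sigma|\lambda_j(E)^\alpha\lambda_k(\Sigma)^\beta\big)\ge\log N^d+(1-\kappa_j\alpha-\kappa_k\beta)D.
\end{equation}
Since $D\ge0$ by \eqref{eq:entropy}, part i) follows.

We turn to part ii). Denote the two maxima in \eqref{eq:hered} by $P$ and $Q$, and put $\theta=PQ/N^d$. Given nonempty $F\subset E$ and $U\subset\Sigma$, write $|F|=2^sP$ and $|U|=2^tQ$ with $s,t$ real. Then $\gamma(F)\le2^{-s/\alpha}$ and $\gamma(U)\le2^{-t/\beta}$. Apply Lemma \ref{lem:key} to $(F,U)$ and to $(U,F)$, and take the infimum over $k$. Since $\alpha+\beta=1$, this gives
\begin{equation}\label{eq:decay}
\rho(F,U)^{14}\le2^{20}\theta\min\big\{2^{(\alpha t-\beta s)/\alpha},\,2^{(\beta s-\alpha t)/\beta}\big\}\le2^{20}\theta\,2^{-|\beta s-\alpha t|}.
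\end{equation}

List the points of $E$ as $x_1,x_2,\dots$ so that $|f(x_r)|$ is nonincreasing. For each integer $i\ge0$ with $2^i\le|E|$, let $F_i=\{x_r:r<2^{i+1}\}$, and let $f_i$ be the part of $f$ carried by $\{x_r:2^i\le r<2^{i+1}\}$. Then
$$f=\sum_if_i,\qquad|f_i|\le|f(x_{2^i})|\,1_{F_i},\qquad2^i\le|F_i|<2^{i+1}.$$
The numbers $p_i=|f(x_{2^i})|\,|F_i|^{1/2}$ satisfy $p_i^2\le4\sum_{2^{i-1}<r\le2^i}|f(x_r)|^2$, so $\sum_ip_i^2\le4$. Decompose $\widehat f=\sum_lg_l$ in the same way, with sets $U_l\subset\Sigma$ and numbers $q_l$. Then
$$1=\sum_{i,l}\langle\widehat{f_i},g_l\rangle\le\sum_{i,l}\rho(F_i,U_l)\,p_iq_l.$$
With $z=\beta\log_2P-\alpha\log_2Q$, the bound \eqref{eq:decay} implies
$$\rho(F_i,U_l)\le C\theta^{\frac1{14}}\,2^{-|\beta i-\alpha l-z|/14}.$$
Summing geometric series, we see that this matrix has row sums at most $C\theta^{1/14}/\alpha$ and column sums at most $C\theta^{1/14}/\beta$. Schur's test gives $1\le C\theta^{1/14}(\alpha\beta)^{-1/2}$. Raising this to the fourteenth power proves \eqref{eq:hered}. \qed

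\begin{remark}\label{rmk:equality}
Suppose that $N^d=|E|\Lambda_3^{1/4}(\Sigma)$. Run the proof of \eqref{eq:slack} with $\alpha=0$, $k=3$ and $\beta=\frac14$. It shows that $D=0$, $H(\mu)=\log|E|$ and $H_3(\nu)=\log\Lambda_3(\Sigma)$. The last identity forces $\supp\nu=\Sigma$.

By Theorem \ref{thm:entropy}, $\Delta_2(\nu)=0$. This means that for independent $X_1,X_2,X_3$ with law $\nu$, the variable $X_2+X_3-X_1$ also has law $\nu$. So $\Sigma+\Sigma-\Sigma=\Sigma$, and $\Sigma$ is a coset. Evaluating $\nu(m)=\mathbb E\,\nu(m+X_1-X_3)$ at a maximum of $\nu$ shows that $\nu$ is uniform on $\Sigma$. Now $D=0$ reads $|E||\Sigma|=N^d$.

The converse follows from $N^d\le|E|\Lambda_3^{1/4}(\Sigma)\le|E||\Sigma|$.
\end{remark}

\section{Proof of Theorem \ref{thm:sharp}}

For part i), let $p$ be a large prime and let $V\subset\Z_p^6$ be a subspace of dimension $2$. Take $f=1_V$, $\Sigma=V^\perp$ and $E=V\cup\Pi_{p^3}$. Then $|\Sigma|=p^4$, $\lambda_k(\Sigma)=1$ and $p^3\le|E|\le2p^3$. By \eqref{eq:parabola} and subadditivity, $\Lambda_j(E)=O_j(p^{2(j+1)})$. So \eqref{eq:main} would give $p^6=O_{j,\alpha}(p^{7-(j+1)\alpha})$, which requires $\alpha\le\frac1{j+1}$. The claim about $\beta$ follows by symmetry.

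For part ii), let $\phi=1_{\{1\}}-1_{\{2\}}$ on $\Z_3$. Both $\phi$ and $\widehat\phi$ have support $\{1,2\}$ and constant modulus there. Take $f=\phi^{\otimes d}$ and $E=\Sigma=\{1,2\}^d$. Kane and Tao \cite{KT17} proved that $\Lambda(F)\le|F|^{\log_26}$ for every $F\subset\{0,1\}^d\subset\Z^d$. Translation and reduction modulo $3$ do not change the additive quadruples of $\{0,1\}^d$. Hence for $F\subset E$,
$$|F|\gamma(F)^\alpha\le|F|^{1-\alpha\log_2(4/3)}\le2^d(3/4)^{\alpha d}.$$
The product of the maxima in \eqref{eq:hered} is thus at most $3^d(3/4)^{(\alpha+\beta-1)d}$, which is $o(3^d)$ as $d\to\infty$.

For part iii), first take $f=\phi/\sqrt2$. Here $D=\log\frac43$ and $H_2(\mu)\le\log6$, so $\Delta_2(\mu)\ge D>0$. This settles $k=2$.

For large $k$, put $\eta=2^{2-k}$ and take $f=\sqrt\mu$ on $\Z_2$, where $\mu(0)=\frac{1+\eta}2$. Then $\nu(1)=\frac12(1-\sqrt{1-\eta^2})\le\eta^2$, so
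$$D\le H(\nu)\le Ck4^{-k}.$$
A nonconstant cube in $\Z_2$ has exactly half of its vertices at $0$. Consequently, a random cube with vertex laws $\mu$ is the constant cube at $0$ with some probability $\sigma\ge\eta$. Its entropy is at most
$$\sigma\log\frac e\sigma+(1-\sigma)\log2^{k+1}\le(k+1)\log2-\sigma\log\frac8e\le(k+1)\log2-\eta.$$
Since $H(\mu)\ge\log2-\eta^2$, we get $\Delta_k(\mu)\ge\eta-(k+1)\eta^2\ge\eta/2$. Hence $\Delta_k(\mu)/D\ge c2^k/k$.

For part iv), let $r=2^k$ and $V=\Z_2^{2k+1}$, and work in $V^r$. Choose all values of the functions $g_1,\dots,g_r:V\to\{-1,1\}$ independently and uniformly, and define $f$ by
$$\widehat f(m_1,\dots,m_r)=g_1(m_1)+\dots+g_r(m_r).$$
Then $f$ vanishes outside the $r$ coordinate copies of $V$, so $|E|\le2^{3k+1}$. If $f=0$ then $g_1$ is constant, and this has probability less than $\frac14$.

A $k$-cube in $V^r$ consists of $r$ cubes in $V$. Call one of these degenerate if two of its vertices coincide, that is, if some nonempty sum of its steps is zero. For a uniformly random cube in $V^r$, the components are independent, and each is degenerate with probability at most $2^k/|V|=1/(2r)$. So at least $t$ of them are degenerate with probability at most $\binom rt(2r)^{-t}\le2^{-t}$.

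Now fix a cube with $t\le\sqrt r$ degenerate components, and condition on the corresponding $t$ functions $g_i$. The values of $\widehat f$ at the $r$ vertices become independent. Each is a sum of $r-t$ independent signs and a fixed integer $s$, where $|s|\le\sqrt r$ and $s\equiv t\equiv r-t\pmod2$. By Stirling's formula, each value is zero with probability at least $c/\sqrt r$. The cube therefore lies in $\Sigma=\supp\widehat f$ with probability at most $e^{-c\sqrt r}$. Averaging over cubes,
$$\mathbb E\,\|1_\Sigma\|_{U^k}^{2^k}\le2^{-\sqrt r}+e^{-c\sqrt r}.$$
By Markov's inequality, some choice with $f\ne0$ has $\|1_\Sigma\|_{U^k}^{2^k}$ at most twice this bound. This is the required signal.

The classical uncertainty principle gives $|\Sigma|\ge2^{-3k-1}N^d$. So for large $k$,
$$\lambda_k(\Sigma)\le2^{(3k+1)(k+1)}\|1_\Sigma\|_{U^k}^{2^k}\le\exp(-c2^{k/2}).$$
Since $|E||\Sigma|\le2^{3k+1}N^d$, inequality \eqref{eq:main} forces $\beta\le Ck2^{-k/2}$. \qed

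\section{Proof of Theorem \ref{thm:L1}}

We need a weighted form of Shkredov's inequality $\Lambda(A)^4\le|A|^8\Lambda_3(A)$ from \cite{Sh14}. Together with \eqref{eq:weighted}, it also gives a second proof of \eqref{eq:conj} for $k=3$, though not of the stronger \eqref{eq:23}.

\begin{lemma}\label{lem:weighted}
If $w\ge0$ is supported in $S$, then $\Lambda(w)\le\Lambda_3^{\frac14}(S)\|w\|_2^4$.
\end{lemma}

Grant this for now. Let $h\ne0$ with $\widehat h$ supported in $S$, and put $B=\Lambda_3^{1/4}(S)/N^d$. Orthogonality and the lemma give
$$\|h\|_4^4\le N^{-d}\Lambda(|\widehat h|)\le B\|h\|_2^4.$$
By H\"older's inequality, $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$. Substituting, we get $\|h\|_4\le B^{3/4}\|h\|_1$. Therefore
$$\|h\|_{L^1(E)}\le|E|^{\frac34}\|h\|_4\le(|E|B)^{\frac34}\|h\|_1<\tfrac12\|h\|_1.$$
By \eqref{eq:logan}, $\|f-h\|_1>\|f\|_1$, which proves the theorem.

\begin{proof}[Proof of Lemma \ref{lem:weighted}]
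We may assume that $\|w\|_2=1$ and $S=\supp w$. For a $2$-cube $(x,y,z)$ in $S$, put
$$T=w(x)w(x+y)w(x+z)w(x+y+z).$$
Let $R(y)=\sum_xw(x)^2w(x+y)^2$, and let $s(y,z)$ be the number of $2$-cubes in $S$ with steps $y,z$. Then $\sum_yR(y)=1$. The sum of $T^2$ over the cubes with a given $y$ is $R(y)^2$, and likewise for $z$. Also $\sum_{y,z}s(y,z)^2=\Lambda_3(S)$.

With all sums taken over the $2$-cubes in $S$, H\"older's inequality gives
$$\Lambda(w)^4=\Big(\sum T\Big)^4\le\sum\frac{T^2}{R(y)}\cdot\sum\frac{T^2}{R(z)}\cdot\sum\frac{R(y)R(z)}{s(y,z)}\cdot\sum s(y,z).$$
The first two factors equal $1$, the third is at most $1$, and the fourth is $\Lambda_3(S)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AII25} K. Aldahleh, A. Iosevich, J. Iosevich, J. Jaimangal, A. Mayeli and S. Pack, \emph{Additive energy, uncertainty principle and signal recovery mechanisms}, arXiv:2504.14702 (2025).

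\bibitem{BDI25} I. Bortnovskyi, J. Duvivier, A. Iosevich, J. Iosevich, S.-Y. Kwon, M. Laurence, M. Lucas, T. Pan, E. Palsson, J. Smucker and I. Vranesko, \emph{Refined additive uncertainty principle}, arXiv:2510.26664 (2025).

\bibitem{DS89} D. Donoho and P. Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math. \textbf{49} (1989), 906--931.

\bibitem{H57} I. I. Hirschman, \emph{A note on entropy}, Amer. J. Math. \textbf{79} (1957), 152--156.

\bibitem{KT17} D. Kane and T. Tao, \emph{A bound on partitioning clusters}, Electron. J. Combin. \textbf{24} (2017), Paper 2.31.

\bibitem{KS18} N. Kirshner and A. Samorodnitsky, \emph{On $\ell_4:\ell_2$ ratio of functions with restricted Fourier support}, arXiv:1801.08507 (2018).

\bibitem{Le19} M. Lewko, \emph{An explicit two-source extractor with min-entropy rate near $4/9$}, Mathematika \textbf{65} (2019).

\bibitem{L65} B. F. Logan, \emph{Properties of high-pass signals}, Ph.D. thesis, Columbia University, 1965.

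\bibitem{MU88} H. Maassen and J. Uffink, \emph{Generalized entropic uncertainty relations}, Phys. Rev. Lett. \textbf{60} (1988), 1103--1106.

\bibitem{MS73} T. Matolcsi and J. Sz\H{u}cs, \emph{Intersection des mesures spectrales conjugu\'ees}, C. R. Acad. Sci. Paris \textbf{277} (1973), 841--843.

\bibitem{R09} I. Z. Ruzsa, \emph{Sumsets and entropy}, Random Structures Algorithms \textbf{34} (2009), 1--10.

\bibitem{Sh08} I. D. Shkredov, \emph{On sets of large exponential sums}, Izv. Math. \textbf{72} (2008); arXiv:math/0605689.

\bibitem{Sh14} I. D. Shkredov, \emph{Energies and structure of additive sets}, Electron. J. Combin. \textbf{21} (2014); arXiv:1405.3132.

\bibitem{TV06} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.

\bibitem{V26} I. Vranesko, \emph{A counterexample to the Gowers $U^k$ uncertainty conjecture for $k\ge6$}, arXiv:2609.06531 (2026).

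\end{thebibliography}

\end{document}
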